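# A one-rule reduction for the NP-hardness of checking the unichain condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsitsiklis proved that it is NP-complete to decide whether a finite Markov decision process has a policy with more than one ergodic class. We give a simpler proof, by a direct reduction from 3SAT. The only states are the literals, and all of them obey the same transition rule. We conclude by comparing the argument with earlier reductions, including those found for quorum systems.

*Keywords:* Markov decision processes; Unichain condition; NP-completeness

## 1. Introduction

A finite Markov decision process (MDP) has states $1,\ldots,N$ and actions $1,\ldots,M$. Taking action $u$ at state $i$ incurs a cost and leads to state $j$ with probability $p_{ij}(u)$. By a *policy* we mean a map $\mu$ from states to actions. It turns the MDP into a Markov chain with transition probabilities $p_{ij}(\mu(i))$.

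The following standard assumption ensures that the optimal long-run average cost does not depend on the starting state [9].

**Unichain condition.** No policy gives rise to more than one ergodic (that is, recurrent) class.

Kallenberg [5] asked whether this condition can be tested in polynomial time. It can for deterministic MDPs [7], and in some other special cases [3]. In general, however, Tsitsiklis [10] showed that detecting a violation is NP-complete. Reductions later found for an equivalent problem on quorum systems [1,4,6] also yield his theorem.

Our contribution is a simpler proof of the same theorem. It needs no auxiliary states, no lemmas, and no case analysis. The only hardness result that it uses is the NP-completeness of 3SAT [2].

## 2. NP-completeness result

The decision problem is that of [10]. Costs play no role in it.

**Problem MULTICHAIN.** *Input*: A finite MDP, given by $N$, $M$, and the rational transition probabilities $p_{ij}(u)$.

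*Question*: Is there a policy with at least two ergodic classes?

A set of states of a Markov chain is *closed* if no transition of positive probability leaves it. In a finite chain, the ergodic classes are the minimal nonempty closed sets. Distinct classes are disjoint, and every nonempty closed set contains a class. We say that two sets *meet* if they have a common element.

**Theorem 1** (Tsitsiklis [10])**.** *MULTICHAIN is NP-complete.*

**Proof.** The ergodic classes of a given policy are the strongly connected components of its transition graph that have no outgoing arc. They can be counted in polynomial time, so the problem is in NP.

For hardness, take an instance of 3SAT: a list of clauses, each a set of at most three literals, for which we seek a truth assignment that makes some literal of every clause true. By repeating clauses and adding unused variables, we may assume that there are $n$ variables $x_1,\ldots,x_n$ and $n$ clauses $C_1,\ldots,C_n$, and that the variable $z=x_n$ is unused. Let $L_i=\{x_i,\overline{x}_i\}$ and $L_{n+1}=L_1$.

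The states of the MDP are the $2n$ literals, and the transitions follow one rule:

> At a state in $L_i$, an action is a pair of literals $\ell\in L_{i+1}$ and $\ell'\in C_i\cup\{z\}$. A fair coin decides whether the next state is $\ell$ or $\ell'$.

Each state has at most eight such pairs, so we can take $M=8$, repeating pairs if necessary. The construction takes polynomial time.

Suppose that the instance is satisfiable. Since $z$ is unused, there is a satisfying assignment in which $z$ is false. Every $L_{i+1}$ and every $C_i\cup\{z\}$ then contains both a true and a false literal. At each state, choose $\ell$ and $\ell'$ to have the same truth value as that state. Under this policy, the true literals and the false literals form two disjoint nonempty closed sets. Hence there are at least two ergodic classes.

Conversely, suppose that some policy has two distinct ergodic classes. A class that contains a state of $L_i$ also contains the two literals chosen at that state, so it meets $L_{i+1}$ and $C_i\cup\{z\}$. Going once around the cycle $L_1,\ldots,L_n$, we find that both classes meet every $L_i$ and every $C_i\cup\{z\}$. Since they are disjoint, each contains exactly one literal of each variable, and one of them omits $z$. Make the literals of that class true. The class meets every $C_i$, so this assignment satisfies every clause. □

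## 3. Discussion

The closest earlier work, apart from [10], concerns quorum systems. There, each node has a list of sets of nodes, called slices, and a *quorum* is a nonempty set that contains a slice of each of its members. Read the nodes as states and the slices as the supports of actions. A quorum is then a nonempty set that is closed under some policy. Policies on disjoint sets can be combined, so asking for two disjoint quorums, with the slices listed explicitly, is equivalent to MULTICHAIN.

Lachowski [6] proved this problem NP-complete by a reduction from Set Splitting; his is the simplest earlier reduction that we know. Bracciali et al. [1] and Gaul et al. [4] gave reductions from 3SAT. The table compares three of the earlier constructions with ours.

| Proof | Source problem | States | Transition rules |
|---|---|---|---|
| Tsitsiklis [10] | 3SAT | literals, clauses, two selectors per variable, two hubs | 5 |
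| Gaul et al. [4] | 3SAT | literals, clauses, literal occurrences, one selector per variable, one hub | 5 |
| Lachowski [6] | Set Splitting | elements, and a private copy of the whole set family for each element | 2 |
| Theorem 1 | 3SAT | literals | 1 |

Three ingredients of our proof come from earlier work:

(a) The use of two ergodic classes to hold the true and the false literals is due to Tsitsiklis [10].

(b) A cycle through the variables, passing through extra selector nodes, appears in Gaul et al. [4].

(c) Adding one new literal $z$ to all clauses is the standard step from satisfiability to not-all-equal satisfiability; see, e.g., [8].

The step that we have not found elsewhere is to have the two literals of the $i$th variable test the $i$th clause. A single trip around the cycle then forces a class both to assign every variable and to pass every test. This removes the clause states, selectors, and hubs, together with the arguments needed to follow a class through them. It also removes the copies in [6]: our MDP has a linear number of states, where that construction has a quadratic number, and we do not pass through Set Splitting.

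Our MDP has eight actions, whereas that of [10] has three. Nothing is lost by this, because a routine splitting of choices brings the number down to two. The same device, and the corresponding statement for quorums, appear in [6, Corollary 2].

**Proposition 2.** *MULTICHAIN remains NP-complete when $M=2$ and every transition probability is $0$, $1/2$, or $1$.*

**Proof.** In the MDP above, make each literal the root of a binary tree with two children and four grandchildren, all six of them new states. At the root and at its children, the action selects a child deterministically. The four grandchildren, with two actions each, carry the eight original actions of the literal.

A policy $\nu$ of the new MDP selects one original action in each tree, and so determines a policy $\mu$ of the old MDP. Every $\mu$ arises in this way. Started at a literal, the chain under $\nu$ is at a literal exactly at every third step, and at these steps it evolves as the chain under $\mu$. Thus the two chains have the same recurrent literals and the same reachability relation among literals. Every ergodic class under $\nu$ contains a literal, since one is reached from any state within three steps. Therefore $\mu$ and $\nu$ have equally many ergodic classes. □
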